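# The circumcentered-reflection method can be arbitrarily slower than alternating projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Circumcentered-Reflection Method (CRM) and the Method of Alternating Projections (MAP) for a closed convex set $K$ and an affine manifold $U$. From a point of $U$, one CRM step is never worse than one MAP step. We show that, without an error bound, the comparison between the whole sequences can be reversed from every starting point of $U$ other than the solution. Given positive sequences with $\alpha_k\to0$ and $\beta_k^{1/k}\to1$, we construct the epigraph $K\subset\mathbb R^3$ of a $\mathcal C^1$ convex function, touching a plane $U$ only at the origin, with the following properties. Every MAP sequence eventually satisfies $\|z^k\|\le\beta_k$, while every CRM sequence started in $U\setminus\{0\}$ eventually satisfies $\|x^k\|\ge\alpha_k$. No such reversal occurs for epigraphs of this kind in $\mathbb R^2$. Moreover, for sets meeting at a single point, geometric decay of $\beta_k$ forces CRM to converge linearly.

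## 1 Introduction

We consider the problem of finding a point in $K\cap U\neq\emptyset$, where $K\subset\mathbb R^n$ is closed and convex and $U$ is an affine manifold. Write $P_K,P_U$ for the orthogonal projections and $R_K,R_U$ for the reflections. MAP and CRM iterate, respectively, the operators
$$T=P_U\circ P_K,\qquad C(x)=\operatorname{circ}\big(x,R_K(x),R_U(R_K(x))\big),$$
where $\operatorname{circ}$ denotes the circumcenter and CRM is started in $U$.

CRM originates in [5]. It was shown in [6] that $\|C(x)-y\|\le\|T(x)-y\|$ for all $x\in U$ and $y\in K\cap U$. Arefidamghani, Behling, Bello-Cruz, Iusem and Santos [1] pointed out that this one-step inequality does not by itself compare the two sequences, and they supplied several such comparisons. Under the error bound

**EB.** There is $\omega\in(0,1)$ with $\operatorname{dist}(x,K)\ge\omega\operatorname{dist}(x,K\cap U)$ for all $x\in U$,

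they proved linear convergence of both methods, with a smaller bound on the constant for CRM. They also studied a family in which EB fails. There, $K$ is the epigraph of a $\mathcal C^1$ convex function $f\ge0$ vanishing only at $0$, and $U$ is the horizontal hyperplane. In this family MAP is always sublinear, whereas CRM is linear provided that
$$\liminf_{x\to0}\frac{f(x)}{\|x\|\,\|\nabla f(x)\|}>0.\tag{1.1}$$
For a very flat radial function violating (1.1), they found both methods to be sublinear; see [4] for MAP on such functions.

Subsequent work has added positive results. Approximate reflections are treated in [2]. For two subspaces, Bello-Cruz [8] obtained the sharp rate of CRM, which is at most that of MAP. A centralized variant converges superlinearly, or even quadratically, under smoothness and interiority assumptions [3, 7]. Lower bounds are known for the related Polyak stepsize [12], but they concern the worst case over a class of functions, rather than two methods on one instance. We know of no published example in which MAP has a better order of convergence than CRM started in $U$.

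One might therefore expect that, when (1.1) is dropped, CRM remains at least as fast as MAP, if only from a well-chosen starting point. We show that this is false. For any positive sequences with $\alpha_k\to0$ and $\beta_k^{1/k}\to1$, Theorem 4.6 gives a function of two variables in the family above such that
$$\|z^k\|\le\beta_k\quad\text{and}\quad\|x^k\|\ge\alpha_k\qquad\text{for all large }k.$$
This holds for every MAP sequence $(z^k)$ and every CRM sequence $(x^k)$ with $x^0\in U\setminus\{0\}$. How large $k$ must be depends on the starting point. For instance, MAP can have error at most $e^{-k/\log k}$ while CRM has error at least $1/\log\log k$.

The function is radial, apart from small perturbations, in three narrow sectors, which take turns being steep and being flat. The perturbations turn MAP and CRM in opposite directions, sending MAP to the steep sector and CRM to the flat one. The roles of the sectors rotate, which is what allows us to capture every starting point. Building planar convex counterexamples scale by scale is in the spirit of Bolte and Pauwels [9], although we do not use their interpolation theorem.

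Section 2 collects the tools and Section 3 constructs the perturbation. Section 4 proves the main theorem. Section 5 shows that neither the dimension nor the subgeometric nature of $\beta_k$ can be improved.

## 2 Preliminaries

We call $f:\mathbb R^n\to\mathbb R$ *admissible* if it is convex, of class $\mathcal C^1$, zero at the origin and positive elsewhere. Such an $f$ satisfies hypotheses A1–A3 of [1]. We take $K=\operatorname{epi}(f)$ and $U=\mathbb R^n\times\{0\}$, and identify $U$ with $\mathbb R^n$.

**Proposition 2.1.** *Let $f$ be admissible. The MAP and CRM sequences converge to $0$ with nonincreasing norms. For $x\ne0$, the point $u=T(x)\neq0$ is the unique solution of the first equation below, and $C(x)$ is given by the second:*
$$x=u+f(u)\nabla f(u),\qquad C(x)=u-\frac{f(u)}{\|\nabla f(u)\|^2}\nabla f(u).\tag{2.1}$$
*Moreover,*
$$\|x\|\ge\big(1+f(u)^2/\|u\|^2\big)\|u\|.\tag{2.2}$$

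*Proof.* For convergence and (2.1), see [1, Sections 2 and 4]. Uniqueness holds because $f^2$ is convex. For (2.2), take the inner product of the first equation with $u$ and use $\langle\nabla f(u),u\rangle\ge f(u)$. ∎

Thus CRM follows a MAP step by a Newton step. This suggests describing functions of one variable through their Newton iterations.

**Definition 2.2.** A *Newton map with root* $r_0>0$ is a continuous nondecreasing function $\nu$ on $[r_0,\infty)$, with finitely many affine pieces, constant on the first and last pieces, such that $\nu(r_0)=r_0$ and $\nu(r)<r$ for $r>r_0$. A *profile* of $\nu$ is a function $F$ that vanishes on $[0,r_0]$ and is a positive solution of $F'/F=1/(r-\nu(r))$ on $(r_0,\infty)$.

A profile is unique up to a positive factor. Just to the right of $r_0$ it equals $\mu(r-r_0)$ for some $\mu>0$, and $(\log F')'=\nu'/(r-\nu)\ge0$. Hence $F$ is convex, and its slope on $(r_0,\infty)$ increases continuously from $\mu$ to a final value $\lambda$, where
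$$\frac{\lambda}{\mu}=\exp\int_{r_0}^\infty\frac{\nu'(r)}{r-\nu(r)}\,dr.\tag{2.3}$$

For a closed convex cone $S\subset\mathbb R^2$ with polar $S^\circ$, we have $\|P_Sx\|=\operatorname{dist}(x,S^\circ)$. So $\varphi(x)=F(\|P_Sx\|)$ is convex, $\lambda$-Lipschitz and $\mathcal C^1$ where positive, and
$$\mu\,(\|P_Sx\|-r_0)\le\varphi(x)\le\lambda\|P_Sx\|.\tag{2.4}$$
We call $\varphi$ a *term* with sector $S$ and root $r_0$, and write $\mu(\varphi),\lambda(\varphi)$ for its two slopes.

We combine terms by a smoothed maximum. The device is the one behind Kuiper's smooth norm on $c_0$; see [11].

**Lemma 2.3.** *Let $\varphi_1,\varphi_2,\dots$ be nonnegative convex functions on $\mathbb R^2$, each vanishing near $0$ and $\mathcal C^1$ where positive, with Lipschitz constants $\lambda_n\downarrow0$. Assume that $\sup_n\varphi_n>0$ off the origin. Put $\chi(t)=\max\{2t-1,0\}^2$ and*
$$f(x)=\inf\Big\{t>0:\sum_n\chi(\varphi_n(x)/t)\le1\Big\}.$$
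*Then $f$ is admissible and $2\lambda_1$-Lipschitz, and $f\ge\varphi_n$ for all $n$. Call $\varphi_n$ active at $u\ne0$ if $\varphi_n(u)>f(u)/2$. There are positive numbers $\pi_n$, indexed by the finitely many active functions, such that*
$$f(u)=\sum\pi_n\varphi_n(u),\qquad\nabla f(u)=\sum\pi_n\nabla\varphi_n(u).\tag{2.5}$$
*If only one function is active, its coefficient is $1$.*

*Proof.* The function $f$ is a monotone norm of the sequence $(\varphi_n(x))_n$, so it is convex. Also $\max_n\varphi_n\le f\le2\max_n\varphi_n$. Near $u\neq0$ only finitely many summands matter. The implicit function theorem, applied to $\sum\chi(\varphi_n/f)=1$, gives differentiability and (2.5) with
$$\pi_n=\frac{\chi'(\varphi_n/f)}{\sum_m\chi'(\varphi_m/f)\,\varphi_m/f}.$$
If only $\varphi_n$ is active, then $\varphi_n(u)=f(u)$ and $\pi_n=1$. In general $\sum\pi_n\le2$, which gives the Lipschitz bound. For each $n$ we have $f(x)\le2\lambda_n\|x\|$ near $0$, so $f$ is also differentiable at $0$. A differentiable convex function is $\mathcal C^1$. ∎

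In particular, a function is inactive wherever another one is at least twice as large.

We now fix the sectors. The polar angle is $\theta$. Numerical values of angles are in degrees, while derivatives and increments are in radians. With indices taken modulo 3, define

- the closed *channels* $N_i$, where $\theta-120i\in[-15,15]$;
- the open *gaps* $G_i$, where $\theta-120i\in(15,105)$;
- the wide sectors $W_i=N_i\cup G_i\cup N_{i+1}$.

Then $N_i^\circ=W_{i+1}$. On a channel, the projection onto any $N_l$ or $W_l$ is either the identity or zero. Each gap is a quadrant. Write $u\in G_i$ as $u=te+se'$, where $e,e'$ are the unit vectors with angles $120i+15$ and $120i+105$. Then
$$P_{N_i}u=P_{W_{i-1}}u=te,\quad P_{N_{i+1}}u=P_{W_{i+1}}u=se',\quad P_{W_i}u=u,\quad P_{N_{i+2}}u=0.\tag{2.6}$$

A step $x\mapsto x^+$ is *short* if $\|x^+-x\|\le\|x\|/100$. A short step changes the angle by less than one degree.

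## 3 Steering MAP and CRM in opposite directions

If a radial function is slightly perturbed, both methods turn as they approach the origin. Per unit of logarithmic radius, CRM turns more than MAP, by a factor that depends on the relative length of its steps. By using two different lengths in succession, we can prescribe the two total effects independently.

Fix
$$q=0.999,\qquad\varepsilon=1-q^2,\qquad\kappa_m=\frac{q^{-m}-1}{m|\log q|}\quad(m=1,2).$$
Choose a smooth function $V$ on the circle, supported in $[-12,132]$, with $V'<0$ on $(-5,125)$ and $V'(-5)=V'(125)=0$. Let $\Phi_t$ be the flow of $\dot\theta=-V'(\theta)$, and fix $t_0>0$ such that
$$\Phi_{t_0}(0)>122,\qquad\Phi_{-t_0}(120)<-2.\tag{3.1}$$
Since $\kappa_1\neq\kappa_2$, there is a smooth $\zeta$, compactly supported in $(0,1)\cup(1,2)$, with
$$\int_0^2\zeta=t_0,\qquad\kappa_1\int_0^1\zeta+\kappa_2\int_1^2\zeta=-t_0.\tag{3.2}$$

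For a large even integer $M$, put $L=M|\log q|$ and $c=q^{3M}$. Define $Z$ on $[c,1]$ by
$$Z(r)=\max\{c,q^2r\}\ \text{ for }r\le q^{M+1},\qquad Z(r)=qr\ \text{ for }r\ge q^M,$$
and by affine interpolation in between. Note that $Z(r)\ge q^2r$.

**Definition 3.1.** Let $F$ be a profile whose Newton map has root $cR$ and equals $RZ(r/R)$ on $[cR,R]$. The *steering term* with sector $W_0$, scale $R$ and sign $\pm$ is
$$\varphi(x)=F\Big(\|P_{W_0}x\|\,e^{\pm\zeta(\sigma)V(\theta)/L}\Big),\qquad\sigma=\frac1L\log\frac R{\|x\|},$$
with $\varphi(0)=0$. Its *zone* is the closed support of $x\mapsto\zeta(\sigma)V(\theta)$. Steering terms with sector $W_i$ are obtained by rotation.

**Proposition 3.2.** *If $M$ is large enough, the following statements hold for every steering term $\varphi$ with sector $W_0$ and scale $R$.*

**(i)** *The zone lies in $\{4q^{2M}R\le\|x\|\le R/4\}$. The function $\varphi$ is convex, $\lambda$-Lipschitz and $\mathcal C^1$ where positive, and it satisfies (2.4).*

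**(ii)** *Let $f$ be admissible and $(2/M)$-Lipschitz, with the same values and gradients as $\varphi$ on*
$$\mathcal A=\{x\in W_0:\ q^{2M}R/2\le\|x\|\le R\}.$$
*Then every MAP or CRM step from a point $x\in W_0$ with $q^{2M}R<\|x\|\le R$ is short and ends in $W_0$.*

**(iii)** *For such an $f$, follow either method from a point of $W_0$ with norm in $[R/2,R]$ and angle $\theta_{\rm in}$. Let $\theta_{\rm out}$ be the angle of the first iterate with norm at most $q^{2M}R$. If the sign is $+$, then MAP is steered forward, meaning that*
$$\theta_{\rm in}\in[0,135]\Rightarrow\theta_{\rm out}\in[120,135],\qquad\theta_{\rm in}\in[-15,-10]\Rightarrow\theta_{\rm out}\in[-15,0],\tag{3.3}$$
*and CRM is steered backward, meaning that*
$$\theta_{\rm in}\in[-15,120]\Rightarrow\theta_{\rm out}\in[-15,0].\tag{3.4}$$
*If the sign is $-$, the two methods exchange roles.*

*Proof.* All implied constants depend only on $q$, $V$ and $\zeta$.

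(i) The location of the zone follows from the compact support of $\zeta$. Near the part of the zone where $\sigma\in(m-1,m)$, we have
$$\varphi=\mathrm{const}\cdot r^{\ell}e^{\pm\ell\zeta V/L},\qquad r=\|x\|,\quad\ell=\frac1{1-q^m}>2.\tag{3.5}$$
The Hessian of $r^\ell$ is at least $\ell r^{\ell-2}\operatorname{Id}$, and the exponential factor changes it by $O(r^{\ell-2}/L)$. Off the zone, $\varphi$ equals the unperturbed term. So $\varphi$ is locally convex, and hence convex.

A convex function that agrees with a $\lambda$-Lipschitz one outside a compact set is $\lambda$-Lipschitz. This gives the upper bound in (2.4). The lower bound follows from convexity along the rays of $W_0$, since the perturbation vanishes near the root.

(ii) Let $u=T(x)$. By (2.1), $\|x-u\|\le4M^{-2}\|u\|$. If $\theta(x)\in[-13,133]$, it follows that $u\in\mathcal A$. On the other rays of $W_0$ the gradient is radial within $\mathcal A$, so the unique solution $u$ of (2.1) lies on the ray of $x$, and again $u\in\mathcal A$.

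For both methods,
$$x^+=x-\tau\|x\|v,\qquad v=\nabla\varphi(u)/\|\nabla\varphi(u)\|,\qquad\tau>0.$$
For MAP, $\tau=O(L^{-2})$. For CRM, $\tau\le\varepsilon+O(L^{-2})$ if $u$ is off the zone, while (3.5) gives $\tau=1-q^m+O(L^{-2})$ on the zone. Thus the step is short. It preserves the angle unless $\theta(x)\in[-13,133]$, so it ends in $W_0$.

(iii) Let $\xi$ be the angle from $x$ to $v$. If $u$ is in the zone, (3.5) gives $\xi=\pm\zeta(\sigma)V'(\theta)/L+O(L^{-2})$, with $\sigma,\theta$ evaluated at $x$. In complex notation $x^+/x=1-\tau e^{\mathrm i\xi}$. Therefore
$$\Delta\theta=-\frac{\tau\xi}{1-\tau}\big(1+O(\xi^2)\big),\qquad\Delta\sigma=\frac{|\log(1-\tau)|}{L}\big(1+O(\xi^2)\big).$$
It follows that
$$\Delta\theta=\big(\mp\kappa\,\zeta(\sigma)V'(\theta)+O(1/L)\big)\Delta\sigma,\qquad0<\Delta\sigma=O(1/L),\tag{3.6}$$
where $\kappa=1$ for MAP, and $\kappa=\kappa_m$ on $(m-1,m)$ for CRM. If $u$ is off the zone, (3.6) still holds, because then $\Delta\theta=0$ and $\zeta V'=O(1/L)$ at $x$.

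The function $\kappa\zeta$ is smooth. So (3.6) is an Euler scheme, with mesh and error $O(1/L)$, for $d\theta/d\sigma=\mp\kappa\zeta V'$, and it traverses the whole support of $\zeta$. The discrete Gronwall inequality yields
$$\theta_{\rm out}=\Phi_{\pm\int\kappa\zeta}(\theta_{\rm in})+O(1/L).$$
By (3.2), the flow time is $\pm t_0$ for MAP and $\mp t_0$ for CRM. The flow preserves order and fixes $-5$, and $\theta_{\rm out}\in[-15,135]$ by (ii). Hence (3.1) gives (3.3) and (3.4) once the error is below one degree. ∎

From now on $M$ is fixed as in Proposition 3.2, with $M\ge100$ and $q^M\le1/4$.

## 4 A family of examples for which MAP is much faster than CRM

Fix positive sequences with $\alpha_k\to0$ and $\beta_k^{1/k}\to1$. Choose an integer $I$ with $q^I\le\varepsilon$, and put $\gamma=q^{I+1}/10$. For $0<\rho\le\gamma a$, define a Newton map with root $\rho$ by
$$\nu_{a,\rho}(r)=\rho\ \text{ for }r\le q^{I+2/3}a,\qquad\nu_{a,\rho}(r)=q\min\{r,2a\}\ \text{ for }r\ge q^{I+1/3}a,$$
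and by affine interpolation in between.

We use radii $b_0=1>a_1=1/8>b_1>\rho_1>a_2>b_2>\rho_2>\cdots$, where
$$b_j=ca_j,\qquad\rho_j\le\gamma b_j,\qquad a_{j+1}=c\rho_j,$$
and numbers $\delta_j\in(0,1-q]$. The values of $\rho_j$ and $\delta_j$ are chosen below. For each $j\ge1$ there are three terms.

| Term | Sector | Root | Kind |
|---|---|---|---|
| $p_j$ | $N_j$ | $\rho_j$ | unperturbed |
| $g_j$ | $W_{j+1}$ | $b_j$ | steering, scale $a_j$, sign $-$ |
| $h_j$ | $W_j$ | $a_{j+1}$ | steering, scale $\rho_j$, sign $+$ |

Their Newton maps are completed as follows.

- For $p_j$ it is $\nu_{a_j,\rho_j}$.
- For $g_j$ it is $(1-\delta_j)\min\{r,2b_{j-1}\}$ on $[2a_j,\infty)$, and it is affine on $[a_j,2a_j]$.
- For $h_j$ it is $qr$ on $[\rho_j,\rho_j/q]$ and $\nu_{b_j,\rho_j}$ on $[\rho_j/q,\infty)$.

The tiny Newton steps of $g_j$ will delay CRM. The long affine stretches in the profiles of $p_j$ and $h_j$ will keep MAP fast.

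The ratios $\lambda/\mu$ of $p_j$ and $h_j$ are bounded by a constant $\Lambda$ independent of all the radii. To see this, use (2.3). The map $\nu_{a,\rho}$ increases by at most $2a$ in total, and only at points where $r-\nu_{a,\rho}(r)\ge(1-q)q^{I+1}a$. Below $\rho_j/q$, the Newton map of $h_j$ is a rescaled copy of a fixed map.

Set $\eta_1=1/(\Lambda M)$. Given $a_j$ and $\eta_j$, make the following choices in order.

1. Choose $\delta_j$ so that
$$\alpha_k\le b_j/4\quad\text{for all }k\ge1/(8\delta_j).\tag{4.1}$$
2. Normalize $g_j$ so that
$$\lambda(g_j)\le\min\{\delta_j,\ \gamma\eta_ja_j\}.\tag{4.2}$$
3. Prescribe $\mu(p_j)=\eta_j$ and $\mu(h_j)=\gamma\mu(g_j)/\Lambda$, and put $\eta_{j+1}=\gamma\mu(h_j)/\Lambda$.
4. Choose an integer $k_j$, and then $\rho_j\in(0,\gamma b_j]$, so that
$$(1+\eta_{j+1}^2/4)^{-k/2}\le\beta_k\ \text{ for }k\ge k_j,\qquad2\rho_j\le\beta_k\ \text{ for }k<k_j.\tag{4.3}$$

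It matters that $\eta_{j+1}$ is known before $\rho_j$ is chosen. Order the terms as $p_1,g_1,h_1,p_2,\dots$. Then
$$\lambda(\psi)\le\gamma\mu(\varphi)\quad\text{whenever }\psi\text{ comes later than }\varphi.\tag{4.4}$$
Since $\|P_{N_j}u\|^2+\|P_{W_{j+1}}u\|^2=\|u\|^2$, inequality (2.4) gives
$$\max\{p_j(u),g_j(u)\}\ge\mu(g_j)\|u\|/5\quad\text{for }\|u\|\ge2b_j.\tag{4.5}$$
Hence Lemma 2.3 applies. Let $f$ be the resulting admissible function, which is $(2/M)$-Lipschitz.

**Lemma 4.1.**

**(i)** *Let $\varphi$ have sector $S$ and root $r_0$, and let $\|P_Su\|\ge2r_0$. A later term is inactive at $u$ if $u\in S$, or if its sector is contained in $S$.*

**(ii)** *If $\|u\|\ge2b_j$, all terms later than $g_j$ are inactive at $u$.*

**(iii)** *Each steering term is the only active term on its set $\mathcal A$, so Proposition 3.2 applies to it.*

*Proof.* In (i), (2.4) and (4.4) bound the later term by $\gamma\mu(\varphi)\|P_Su\|\le2\gamma\varphi(u)$. Item (ii) follows from (4.4) and (4.5). In (iii), later terms are inactive by (i). Earlier terms vanish on $\mathcal A$ because their roots are at least the scale. The one exception is $p_j$ on the set $\mathcal A$ of $g_j$, and $p_j$ vanishes on all of $W_{j+1}$. ∎

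We only need the tails of the sequences, so we consider steps from points with $0<\|x\|\le a_2$. Call a step a *steering step* if $u=T(x)$ lies in a zone. By Proposition 3.2, such a step is short and ends in the sector of the corresponding term. The next result describes all other steps.

**Proposition 4.2.** *Let $x\mapsto y$ be a MAP or CRM step that is not a steering step, and let $u=T(x)$. Then $x$ and $u$ lie in the same channel or gap, and the following hold.*

**(i)** *The step is short, or it is a CRM step with $\|y\|\ge\rho_j$ of one of these two types, for some $j$:*

- *type $\mathrm P_j$: only $p_j$ is active at $u$, $\|u\|<a_j$, and $y\notin W_{j+1}$;*
- *type $\mathrm H_j$: the active terms are $h_j$ and possibly $p_j$, $\|u\|<b_j$, $\rho_j/q<\|P_{W_j}u\|<q^{I+1/3}b_j$, and $y\notin N_{j+2}$.*

**(ii)** *Call a step of type $\mathrm H_j$ a **kick of level $j$** if $u\in G_j$ and both terms are active. For a kick, $v=\nabla f(u)/\|\nabla f(u)\|$ lies in $G_j$, $\langle y,v\rangle\ge\rho_j$, and $\theta(y)-120j\in(15,195)$.*

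**(iii)** *Call a step **free** if it is neither a steering step nor a kick. A free step from a channel preserves the angle. A free step from a gap ends within one degree of that gap.*

*In particular, no step ends at the origin.*

*Proof.* For an active term $\varphi$ with sector $S$ and Newton map $\nu_\varphi$, put
$$r_\varphi=\|P_Su\|,\qquad v_\varphi=P_Su/r_\varphi,\qquad d_\varphi=r_\varphi-\nu_\varphi(r_\varphi).$$
If $u$ is in a channel, every $v_\varphi$ equals $u/\|u\|$. If $u$ is in a gap, every $v_\varphi$ lies in its closure, by (2.6). The first assertion now follows from (2.1).

By (2.1) and (2.5), there are $w_\varphi>0$ with
$$v=\sum w_\varphi v_\varphi,\qquad C(x)=u-\Big(\sum w_\varphi d_\varphi\Big)v,\qquad\langle C(x),v\rangle=\sum w_\varphi\nu_\varphi(r_\varphi).\tag{4.6}$$
The $v_\varphi$ lie in one quadrant, so $1\le\sum w_\varphi\le\sqrt2$. MAP steps are always short, and a CRM step is short if every $d_\varphi\le\varepsilon\|u\|$.

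If $\varphi$ is followed by another active term $\psi$, then
$$\mu(\varphi)d_\varphi\le\varphi(u)<2\psi(u)\le2\gamma\mu(\varphi)\|u\|.$$
Thus only the last active term $\varphi$ can have $d_\varphi>\varepsilon\|u\|$. Suppose it does. Then $\nu_\varphi(r_\varphi)<q^2r_\varphi$ and $\|u\|<r_\varphi/\varepsilon$. There are three cases.

- $\varphi=g_j$. Lemma 4.1(ii) gives $r_\varphi<2b_{j-1}$. In that range $\nu_\varphi(r)\ge q^2r$, a contradiction.
- $\varphi=p_j$. Lemma 4.1(i), applied to $h_{j-1}$, gives $r_\varphi<2a_j$. Hence $r_\varphi<q^{I+1/3}a_j$ and $\|u\|<a_j$, where all earlier terms vanish.
- $\varphi=h_j$. Lemma 4.1(ii) gives $r_\varphi<2b_j$. Hence $\rho_j/q<r_\varphi<q^{I+1/3}b_j$ and $\|u\|<b_j$, where all earlier terms except $p_j$ vanish.

For both types, all the values $\nu_\varphi(r_\varphi)$ are at least $\rho_j$, so $\|y\|\ge\langle y,v\rangle\ge\rho_j$.

If a step of either type is not a kick, all the $v_\varphi$ coincide, by (2.6). The step then multiplies $P_Su$ by a factor in $(0,1)$ and leaves $P_{S^\circ}u$ unchanged, where $S$ is the sector of the last active term. So $y$ stays on the same ray or in the same gap, and $y\notin S^\circ$.

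For a kick, $\theta(v)$ lies between $120j+15$ and $\theta(u)$. The step reduces the component of $u$ along $v$, keeps it positive, and preserves the orthogonal component. Hence $\theta(u)\le\theta(y)<\theta(v)+90$. This completes (i) and (ii), and (iii) follows. ∎

For a steering term with scale $R$, the *entry* of a sequence is its first iterate with norm at most $R$. The *exit* is its first iterate with norm at most $q^{2M}R$, and the steps between entry and exit form the *passage*. Steering steps occur only within the corresponding passage. A kick of level $j$ starts at a norm in $(\rho_j,2b_j)$. So the tail of a sequence meets these events in the order
$$\text{passage of }g_j,\quad\text{kicks of level }j\text{ (if any)},\quad\text{passage of }h_j,\quad\text{passage of }g_{j+1},\ \dots$$

**Corollary 4.3.** *Let $(R,S)$ be one of $(a_j,W_{j+1})$, $(b_j,N_{j+2})$, $(\rho_j,W_j)$. If a step $x\mapsto y$ has $\|x\|>R\ge\|y\|$ and $y\in S$, then $\|y\|\ge R/2$. In particular, Proposition 3.2(iii) applies whenever an entry lies in the sector of its term.*

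*Proof.* This is clear for short steps. By the norm bounds in Proposition 4.2(i), any other step crossing the radius $R$ has type $\mathrm P_j$ or $\mathrm H_j$, and type $\mathrm H_j$ cannot cross $a_j$. For $R=a_j$ and $R=b_j$, the condition $y\in S$ excludes the remaining possibilities. For $R=\rho_j$ we have $\|y\|\ge\rho_j$. ∎

Kicks can undo the steering, so we must show that they cannot do so repeatedly. After a large kick, one coordinate of the iterates is reset to a known value. The Newton maps were designed so that this coordinate then skips the range where the next kick could occur.

**Lemma 4.4.** *For all large $j$, if a kick of level $j$ ends in $G_{j+1}$, then the sequence makes no kick of level $j+1$.*

*Proof.* Use the coordinates $te+se'$ of $G_{j+1}$, and let $u,v,y$ belong to the kick. Since $v\in G_j$, we have $\langle e,v\rangle\le\cos30^\circ$ and $\langle e',v\rangle\le0$. Together with $\langle y,v\rangle\ge\rho_j$, this gives $t(y)\ge\rho_j/\cos30^\circ$. Also $\langle u-y,y\rangle>0$, and the angle between $u$ and $y$ exceeds $30^\circ$, so $\|y\|<\|u\|\cos30^\circ$. Therefore
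$$\rho_j/\cos30^\circ\le t(y)\le\|y\|<q^{I+2/3}b_j.\tag{4.7}$$

On $G_{j+1}\cap\{\|x\|<b_j\}$, all terms before $h_j$ vanish, and $h_j$ and $p_{j+1}$ depend only on $t$. A CRM step for one of these two terms alone, with profile $F$ and Newton map $\nu$, keeps $s$ fixed and maps
$$t\mapsto\nu(\tilde t),\qquad\text{where }\tilde t+F(\tilde t)F'(\tilde t)=t.\tag{4.8}$$
Here $t/(1+\lambda^2)\le\tilde t\le t$, and $\lambda\to0$ as $j\to\infty$.

Run (4.8) first with $h_j$. By (4.7), the first step gives exactly $t=\rho_j$. Since $M$ is even, the orbit of $1$ under $Z$ is
$$1,\ q,\ \dots,\ q^M,\ q^{M+1},\ q^{M+3},\ \dots,\ q^{3M-1},\ c.$$
The number of these steps is fixed, $Z$ is continuous, and $Z=c$ near $q^{3M-1}$. So $t/\rho_j$ follows this list up to $o(1)$, and for large $j$ we arrive at exactly $t=a_{j+1}$.

Continue with $p_{j+1}$. Now $t/a_{j+1}$ follows $1,q,\dots,q^{I+1}$ up to $o(1)$, and the next step gives exactly $t=\rho_{j+1}$.

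We check that these are the actual CRM steps for $f$. By uniqueness in (2.1), it suffices that the term used be the only active one at $\tilde te+se'$. By (4.2), all terms from $g_{j+1}$ on are at most $\gamma\eta_{j+1}a_{j+1}$ at these points.

- In the steps with $h_j$, we have $\tilde t\ge q^{-1/2}a_{j+1}$. Hence $h_j\ge(1-q^{1/2})\mu(h_j)\tilde t\ge2\gamma\mu(h_j)\tilde t$, whereas every later term is at most $\gamma\mu(h_j)\tilde t$.
- In the steps with $p_{j+1}$, we have $5\gamma a_{j+1}\le\tilde t\le a_{j+1}$. Hence $h_j=0$ and $p_{j+1}\ge4\gamma\eta_{j+1}a_{j+1}$.

So the sequence reaches $t=\rho_{j+1}$ without a further kick.

Consider the remaining steps before the passage of $h_{j+1}$. While the sequence stays in $G_{j+1}$, the gradient lies in the closure of this quadrant, so $t$ does not increase. Then $p_{j+1}$ vanishes at $T(x)$, and there is no kick. If the sequence leaves $G_{j+1}$, it lands on a ray of a channel within one degree of $G_{j+1}$. No steering step of $h_j$ or $g_{j+1}$ starts on such a ray, so the sequence stays on it. ∎

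We can now follow every sequence. The *$i$-th forward passage* is the passage of $h_i$ for MAP, and the passage of $g_{i-1}$ for CRM. In both cases its sector is $W_i$. Between forward passages $i$ and $i+1$ there is exactly one other passage, that of $g_{i+1}$ for MAP and of $h_{i-1}$ for CRM. It steers backward, and its sector is $W_{i-1}$.

**Proposition 4.5.** *Take a MAP or CRM sequence started in $\mathbb R^2\setminus\{0\}$. For all large $i$, it lies in $W_i$ throughout its $i$-th forward passage. From the exit of that passage to the entry of the next forward passage, both included, it lies in $N_{i+1}$.*

*Proof.* Call *round $i$* the period from the $i$-th forward entry to the next one. Within round $i$, subtract $120i$ from all angles and $i$ from all sector indices. Then:

- forward steering steps start at angles in $(-13,133)$;
- kicks occur only between the two passages, start in $G_{-1}=(-105,-15)$, and end in $(-105,75)$;
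- backward steering steps start in $(-133,13)$ and end in $W_{-1}=[-135,15]$.

Let $\theta_i$ be the angle at the start of round $i$. The angle at its end is $\theta_{i+1}+120$, modulo $360$. We use (3.3), (3.4) and Proposition 4.2(iii) in five cases.

(a) *$\theta_i\in[0,135]$.* The forward exit lies in $[120,135]\subset N_1$, and the angle is constant for the rest of the round. Hence $\theta_{i+1}\in[0,15]$, and case (a) persists forever.

(b) *$\theta_i\in(135,225)$.* All steps are free and the angle stays in $[134,226]$. Hence $\theta_{i+1}\in[14,106]$, which is case (a).

(c) *$\theta_i\in[-135,-10]$, and the round has no kick.* The backward entry lies in $[-135,0]$, so the backward exit lies in $[-135,-120]\subset N_{-1}$. Hence $\theta_{i+1}\in[105,120]$, which is case (a).

(d) *$\theta_i\in[-135,-10]$, and the round has a kick.* Then $\theta_i\in G_{-1}$, because the other angles in this range lead to a channel at the forward exit. The angle stays in $[-135,106]$ during the round, so $\theta_{i+1}\in[105,346]$. Thus the next round is in one of the cases (a)–(d).

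Suppose it is in case (d) again. Then round $i$ ends in $G_0$. The forward exit lies in $[-106,-14]$, and afterwards only a kick can enter $G_0$. For large $i$, Lemma 4.4 then excludes kicks in round $i+1$, a contradiction.

(e) *$\theta_i\in(-10,0)$.*

Consequently, either all large rounds are in case (a), or all large rounds are in case (e). In the first alternative the assertion is clear. In the second, the forward passage stays in $W_0$ by Proposition 3.2(ii), and the round ends at an angle in $(110,120)$. Neither a kick nor a backward steering step ends in this arc, and a free step ending there starts on the same ray. So the sequence has been on that ray of $N_1$ since the forward exit. ∎

**Theorem 4.6.** *Let $(\alpha_k)$ and $(\beta_k)$ be positive sequences with $\alpha_k\to0$ and $\beta_k^{1/k}\to1$. There is a convex $\mathcal C^1$ function $f:\mathbb R^2\to[0,\infty)$, vanishing only at $0$, such that the following hold for $K=\operatorname{epi}(f)$ and $U=\mathbb R^2\times\{0\}$.*

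**(i)** *For every $z^0\in\mathbb R^3$, the MAP sequence satisfies $\|z^k\|\le\beta_k$ for all large $k$.*

**(ii)** *For every $x^0\in U\setminus\{0\}$, the CRM sequence satisfies $\|x^k\|\ge\alpha_k$ for all large $k$.*

*Proof.* Take the function $f$ constructed above.

(i) We have $z^1\in U$, and we may assume $z^1\ne0$. Let $i$ be large and $2\rho_{i+1}<\|z^k\|\le2\rho_i$. By Proposition 4.5, either $z^k\in W_i$ and $\|z^k\|>q^{2M}\rho_i\ge2a_{i+1}$, or $z^k\in N_{i+1}$. Applying (2.4) to $h_i$ in the first case and to $p_{i+1}$ in the second, we get
$$f(z^k)\ge\eta_{i+1}\|z^k\|/2.$$
The sequence $(\eta_i)$ decreases. So by (2.2) there is $k_0$ such that, for $k\ge2k_0$ and the corresponding $i$,
$$\|z^k\|\le(1+\eta_{i+1}^2/4)^{-(k-k_0)}\le(1+\eta_{i+1}^2/4)^{-k/2}.$$
If $k\ge k_i$, the right side is at most $\beta_k$ by (4.3). If $k<k_i$, then $\|z^k\|\le2\rho_i\le\beta_k$, again by (4.3).

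(ii) No iterate is zero. Indeed, each active term vanishes near $0$, so its linearization at $u=T(x)$ is negative at $0$. By (2.5) the same holds for the linearization of $f$, which vanishes at $C(x)$.

Let $j$ be large. By Proposition 4.5, the sequence lies in $N_{j+1}$ from the exit of $g_{j-1}$ to the entry of $g_j$. By Corollary 4.3, its first iterate with norm at most $b_{j-1}$ has norm at least $b_{j-1}/2$.

Consider $x\in N_{j+1}$ with $b_{j-1}/4\le\|x\|\le b_{j-1}$. Then $u=T(x)\in N_{j+1}$ and $2a_j\le\|u\|\le b_{j-1}$. The terms $p_{j-1}$, $h_{j-1}$ and $p_j$ vanish on $N_{j+1}$, and all other terms before $g_j$ have root at least $b_{j-1}$. By Lemma 4.1(i), only $g_j$ is active at $u$. Its Newton map and (4.2) give
$$\|x-C(x)\|\le(\delta_j^2+\delta_j)\|u\|\le2\delta_jb_{j-1}.$$
Hence $\|x^k\|<b_{j-1}/4$ implies $k\ge1/(8\delta_j)$.

For large $k$, choose $j$ with $b_j/4\le\|x^k\|<b_{j-1}/4$. Then (4.1) yields $\alpha_k\le b_j/4\le\|x^k\|$. ∎

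The theorem is compatible with the one-step inequality of [6]. At each CRM iterate a MAP step would do no better, but the MAP sequence is by then in a different sector.

## 5 Two situations in which the reversal is impossible

We first show that the function in Theorem 4.6 needs two variables.

**Proposition 5.1.** *Let $f:\mathbb R\to\mathbb R$ be admissible. If MAP and CRM start from the same point of $U$, then $|x^k|\le|z^k|$ for all $k$.*

*Proof.* We may assume $x^0\ge0$. The map $u\mapsto u+f(u)f'(u)$ is increasing, and so is its inverse $T$. Since $f(u)\le uf'(u)$, (2.1) gives $0\le C(x)\le T(x)$ for $x\ge0$. By induction, $0\le x^{k+1}\le T(x^k)\le T(z^k)=z^{k+1}$. ∎

Next, $\beta_k$ cannot decay geometrically. For admissible functions this follows from [1], where MAP is shown to be sublinear. Allowing other sets does not help, as long as the solution is unique. Luke, Teboulle and Thao [13] proved that an error bound is necessary for linear convergence of MAP with a common rate. We include a short proof of the variant needed here, in which the rate may depend on the starting point.

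**Proposition 5.2.** *Let $K\subset\mathbb R^n$ be closed and convex, and let $U$ be a subspace with $K\cap U=\{0\}$. Assume that MAP satisfies $\limsup_k\|z^k\|^{1/k}<1$ for every $z^0$ in a dense subset of $U$. Then EB holds, and CRM converges linearly from every point of $U$.*

*Proof.* Let $Q\supset K$ be the tangent cone of $K$ at $0$, and let $D=Q\cap U$. If $D=\{0\}$, then $\operatorname{dist}(\cdot,Q)$ is bounded away from zero on the unit sphere of $U$. This gives EB, and the assertion on CRM follows from [1, Section 3].

Suppose $D\ne\{0\}$, and put $T_0=P_U\circ P_Q$. This map is nonexpansive and positively homogeneous. Since $P_K(x)=P_Q(x)+o(\|x\|)$ as $x\to0$ [14], we have $T^m(x)=T_0^m(x)+o(\|x\|)$ for each $m$.

For $d\in D$ we have $\langle T_0x,d\rangle\ge\langle x,d\rangle$, so $\|P_DT_0x\|\ge\|P_Dx\|$. Also, $\operatorname{dist}(T_0^mx,D)$ decreases to $0$ by the convergence of MAP [10], uniformly on the unit sphere by Dini's theorem. Thus, given $\eta>0$,
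$$\|P_DT^mx\|\ge\|P_Dx\|-\eta\|x\|,\qquad\operatorname{dist}(T^mx,D)\le2\eta\|x\|\tag{5.1}$$
for $x\in U$ in a neighborhood of $0$ depending on $m$ and $\eta$. The first inequality holds for every $m$, and the second for all large $m$.

Take $\eta=1/8$ and a corresponding $m_0$. For small $r$, (5.1) shows that $T^{m_0}$ maps the nonempty relatively open set
$$\Omega=\{x\in U:\ \|x\|<r,\ \|P_Dx\|>\|x\|/2\}$$
into itself. Let $z^0\in\Omega$ and $y^l=z^{lm_0}$. Applying (5.1) with small $\eta$ and a large multiple $m$ of $m_0$ gives $\operatorname{dist}(y^l,D)/\|y^l\|\to0$. The first inequality in (5.1), with $m=m_0$, then gives $\|y^{l+1}\|/\|y^l\|\to1$. So $\|z^k\|^{1/k}\to1$ for every $z^0\in\Omega$, contradicting the hypothesis. ∎

The regularity in Theorem 4.6 cannot be raised to $\mathcal C^2$ for all choices of $(\beta_k)$. If $\nabla f$ is Lipschitz near $0$, then $\|x-T(x)\|=O(\|x\|^3)$, so a nonzero MAP sequence cannot decay faster than a multiple of $k^{-1/2}$.

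Our results concern the distance to the solution, as in [1], and we make no claim about the residual $\operatorname{dist}(x^k,K)$. The construction also changes the shape of $f$ at infinitely many scales. We do not know whether MAP can outperform CRM from every nonzero starting point when $f$ is real analytic.
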